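\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \hfill\rule{0.3em}{0.5em}\par\medskip}
\newcommand{\A}{\mathcal A}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\Gal}{Gal}
\DeclareMathOperator{\lcm}{lcm}

\title{Sharp Relationships between Multi-Tubal Rank and Tucker Rank of Third Order Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textbf{Abstract.}
Yu, Zhang and Huang bounded the multi-tubal rank $(r_1,r_2,r_3)$ of a third order tensor by its Tucker rank $(R_1,R_2,R_3)$. We complete this relationship and prove converses to it. First, we show that the pairs of ranks of real tensors are exactly those satisfying $r_u\le R_v\le r_uR_u$ for all $u\ne v$. Next, for every size $n_1\times n_2\times n_3$ and every subfield of $\CC$, we determine the exact maximum of $R_1$ under given bounds on $r_2$ and $r_3$. For rational tensors, which include integer and floating point data, the answer depends on the arithmetic of the dimensions. If $n_2$ and $n_3$ are distinct primes, then $R_1\le r_2r_3+1$, and this is sharp. For arbitrary dimensions with greatest common divisor $g$, we prove $R_1\le g\,\tau(n_3/g)\,r_1r_2r_3$, where $\tau$ counts divisors. None of the factors $g,r_1,r_2,r_3$ can be removed. In addition, we obtain a sharp converse for zero padded real tensors. Finally, we show that the multi-tubal rank completion problem has an unbounded gap between its real and rational solutions.

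\section{Introduction}

Matrix rank has several inequivalent extensions to tensors, and each of them leads to its own models for recovering incomplete data \cite{KB09}. Let $\A$ be a tensor of size $n_1\times n_2\times n_3$. Its CP rank is the least number of outer products $\bm a\circ\bm b\circ\bm c$ with sum $\A$. Its Tucker rank is
\[
(R_1,R_2,R_3)=\left(\rank A_{(1)},\rank A_{(2)},\rank A_{(3)}\right),
\]
where $A_{(u)}$ is the mode-$u$ matricization. Its tubal rank \cite{KBHH13,KM11} is the largest rank of a frontal slice after a discrete Fourier transform (DFT) along the third mode.

Taking the DFT along each mode in turn gives three tubal ranks $(r_1,r_2,r_3)$. Yu, Zhang and Huang \cite{YZH20} called this vector the multi-tubal rank and built a completion model on it. The theoretical basis of their model is the relationship \cite[Theorem 2.1]{YZH20}
\begin{equation}\label{old}
r_1\le\min\{R_2,R_3\},\qquad r_2\le\min\{R_1,R_3\},\qquad r_3\le\min\{R_1,R_2\}.
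\end{equation}
The same vector appears as the $N$-tubal rank of Zheng \emph{et al.} \cite{Z18}, who bounded it by the CP rank, and in the orientation invariant approach of Wang \emph{et al.} \cite{W20}. Tubal and Tucker structure were also compared by Kilmer \emph{et al.} \cite{KHAN20} and by Yu and Zhang \cite{YZ22}. In the direction opposite to \eqref{old}, the available estimate is
\begin{equation}\label{trivial}
R_v\le n_ur_u\qquad(u\ne v),
\end{equation}
see \cite{YZ22}. It loses a whole dimension, and it says nothing when $n_v\le n_u$.

Converses without this loss are known under stronger hypotheses. Let $Q_u$ be the largest rank among \emph{all linear combinations} of the mode-$u$ slices. Bri\"et \emph{et al.} \cite{BCLSZ25} proved that $R_1\le Q_2Q_3$ over sufficiently large fields. Karam \cite{K26} bounded the CP rank of a tensor whose slices have small rank, provided that its slice rank is small as well. Neither result bounds Tucker rank by multi-tubal rank. Indeed, $r_u$ involves only $n_u$ special combinations of the slices, and one can have $r_1=r_2=r_3=1$ while every $Q_u$ and the slice rank are full.

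This leaves two questions: which pairs of ranks occur, and when does low multi-tubal rank force low Tucker rank? Theorem \ref{th:real} answers the first one. The inequalities
\[
r_u\le R_v\le r_uR_u\qquad(u\ne v)
\]
contain \eqref{old} and \eqref{trivial}, and every solution in positive integers is attained by a real tensor. This refines the description of the possible Tucker ranks by Carlini and Kleppe \cite{CK11}.

The answer to the second question depends on the field of the entries. Theorem \ref{th:exact} gives the exact maximum of $R_1$ under bounds on $r_2,r_3$, for every size and every subfield of $\CC$. For rational tensors we obtain
\begin{align*}
R_1&\le r_2r_3+1&&\text{if $n_2,n_3$ are distinct primes},\\
R_1&\le \tau(n_3)\,r_2r_3&&\text{if $n_2,n_3$ are coprime},\\
R_1&\le g\,\tau(n_3/g)\,r_1r_2r_3&&\text{always, where } g=\gcd(n_1,n_2,n_3).
\end{align*}
Here $\tau(n)=n^{o(1)}$ is the number of divisors of $n$. For example, a real $101\times103\times107$ tensor of multi-tubal rank $(1,1,1)$ can have Tucker rank $(101,101,101)$, whereas a rational one has Tucker rank at most $(2,2,2)$. The proofs start from the classical fact that Galois conjugation permutes Fourier coefficients, which is also basic in the theory of cyclic codes \cite{MS77}. We apply it with automorphisms that move the frequencies of one mode and fix those of another.

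Section 2 recalls the definitions and classifies the pairs of ranks of real tensors. Section 3 proves the converse bounds and their sharpness. Section 4 treats zero padded tensors, with no assumption on the field. Section 5 gives a consequence for tensor completion.

\section{Multi-tubal rank and Tucker rank: definition and relationship}

We first fix notation. Indices of tensor entries start from $0$, and $\bm e_i$ is a coordinate vector. The letters $u,v,w$ denote distinct modes. A mode-$u$ slice is obtained by fixing the $u$th index, and a mode-$u$ fiber by fixing the other two. We write $\mu_n$ for the group of $n$th roots of unity, $F_n$ for the DFT matrix of order $n$, and $\varphi$ for Euler's function.

\subsection{Multi-tubal rank in the Fourier domain}

\begin{definition}{\bf (Multi-tubal rank \cite{YZH20})}
For $\A\in\CC^{n_1\times n_2\times n_3}$, let $r_u=r_u(\A)$ be the largest rank of a mode-$u$ slice of $\A\times_uF_{n_u}$. The multi-tubal rank of $\A$ is $(r_1,r_2,r_3)$.
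\end{definition}

We identify $\A$ with the polynomial $\sum_{i,j,k}\A_{ijk}x^iy^jz^k$. The values of this polynomial on $\mu_{n_1}\times\mu_{n_2}\times\mu_{n_3}$ form a tensor $\hat\A$. For $(y,z)\in\mu_{n_2}\times\mu_{n_3}$, put
\[
\bm f(y,z)=\sum_{j,k}\A(:,j,k)\,y^jz^k,\qquad
U_y=\Span_{z}\bm f(y,z),\qquad W_z=\Span_{y}\bm f(y,z).
\]

\begin{lemma}\label{lem:fourier}
The tensors $\A$ and $\hat\A$ have the same Tucker rank, and $r_u$ is the largest rank of a mode-$u$ slice of $\hat\A$. Moreover,
\[
R_1=\dim\Span_{y,z}\bm f(y,z),\qquad r_2=\max_y\dim U_y,\qquad r_3=\max_z\dim W_z.
\]
\end{lemma}
\begin{proof}
We have $\hat\A=\A\times_1F_{n_1}\times_2F_{n_2}\times_3F_{n_3}$, and the three matrices are invertible. So the Tucker rank is unchanged, and the mode-$u$ slices of $\hat\A$ and of $\A\times_uF_{n_u}$ differ by invertible factors on both sides. The mode-1 fibers of $\hat\A$ are the vectors $F_{n_1}\bm f(y,z)$, which gives the displayed formulas.
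\end{proof}

\subsection{All pairs of ranks of real tensors}

The construction below uses a balanced set of cells in a rectangular array.

\begin{lemma}\label{lem:cells}
Let $1\le a\le b\le c\le ab$. An $a\times b$ array has distinct cells $(i^1_t,i^2_t)$, $0\le t<c$, such that each row contains between $1$ and $\lceil c/a\rceil$ of them, each column contains between $1$ and $\lceil c/b\rceil$ of them, and $i^1_t=i^2_t=t$ for $t<a$.
\end{lemma}
\begin{proof}
Let $\ell=\lcm(a,b)$, and put $i^1_t=t\bmod a$ and $i^2_t=(t+\lfloor t/\ell\rfloor)\bmod b$. Since $\lfloor t/\ell\rfloor<\gcd(a,b)$, the residue of $i^2_t-i^1_t$ modulo $\gcd(a,b)$ determines $\lfloor t/\ell\rfloor$. The cell then determines $t$ modulo $a$ and $b$, hence modulo $\ell$. So the cells are distinct.

The rows are visited cyclically. Each block $q\ell\le t<(q+1)\ell$ visits the columns cyclically, and a complete block visits all of them equally often. This gives the upper bounds. The other claims hold because the first $b$ cells are $(t\bmod a,t)$.
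\end{proof}

\begin{theorem}\label{th:real}
\begin{itemize}
\item[(1).] Every real or complex tensor satisfies $r_u\le R_v\le r_uR_u$ for all $u\ne v$.
\item[(2).] Let $\rho_u,N_u$ $(u=1,2,3)$ be positive integers with $\rho_u\le N_v\le\rho_uN_u$ for all $u\ne v$. For every size with $n_u\ge2N_u-2$ for all $u$, there is a real tensor with multi-tubal rank $(\rho_1,\rho_2,\rho_3)$ and Tucker rank $(N_1,N_2,N_3)$. A complex one exists as soon as $n_u\ge N_u$ for all $u$.
\end{itemize}
\end{theorem}
\begin{proof}
(1). Up to transposition, a mode-$u$ slice of $\hat\A$ is a submatrix of its mode-$v$ matricization. This gives the known inequality $r_u\le R_v$. For the other one we use the usual slice-by-slice bound on CP rank. Some $R_u$ of the mode-$u$ slices of $\hat\A$ span all of them, and each is a sum of at most $r_u$ matrices of rank one. Hence the complex CP rank is at most $r_uR_u$, and it is at least $R_v$.

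(2). By symmetry, let $(N_1,N_2,N_3)=(a,b,c)$ with $a\le b\le c$. The hypotheses give
\[
c\le ab,\qquad \lceil c/a\rceil\le\rho_1\le b,\qquad\lceil c/b\rceil\le\rho_2\le a,\qquad 1\le\rho_3\le a.
\]
Take the cells of Lemma \ref{lem:cells} and put $i^3_t=t$. Then $t\mapsto i^u_t$ takes each value at most $\rho_u$ times.

For each $u$ there is a set $T_u$ of exactly $\rho_u$ indices such that $T_u\supseteq\{t:i^u_t=0\}$ and $t\mapsto i^v_t$ is injective on $T_u$ for both $v\ne u$. To get $T_1$, start with the cells of row $0$ and add cells from new columns. This is possible because no column is empty and $\rho_1\le b$. The set $T_2$ is obtained in the same way, and $T_3=\{0,\dots,\rho_3-1\}$. Define
\[
\mathcal S_\varepsilon=\sum_{t=0}^{c-1}\bm s^1_t\circ\bm s^2_t\circ\bm s^3_t\in\R^{a\times b\times c},\qquad
\bm s^u_t=\begin{cases}\bm e_{i^u_t}+\varepsilon\bm e_0,&t\in T_u,\\ \bm e_{i^u_t},&t\notin T_u.\end{cases}
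\]
In each mode, the slices of $\mathcal S_0$ have disjoint nonempty supports. Therefore $\mathcal S_\varepsilon$ has Tucker rank $(a,b,c)$ for $\varepsilon=0$, and so for all small $\varepsilon>0$.

A mode-$u$ slice with nonzero index involves at most $\rho_u$ terms. The mode-$u$ slice with index $0$ is a combination, with positive coefficients, of the matrices $\bm s^v_t\circ\bm s^w_t$, $t\in T_u$. For small $\varepsilon$, both families $(\bm s^v_t)_{t\in T_u}$ and $(\bm s^w_t)_{t\in T_u}$ are linearly independent. So the largest rank of a mode-$u$ slice is exactly $\rho_u$.

Over $\CC$, it now suffices to let $\hat\A$ be $\mathcal S_\varepsilon$ extended by zeros. Over $\R$, define $B_u\in\{0,1\}^{n_u\times N_u}$ by $(B_u)_{li}=1$ if and only if $l\equiv\pm i\pmod{n_u}$. Since $N_u-1\le n_u/2$, its columns have disjoint nonempty supports. They are real even sequences, so $F_{n_u}^{-1}B_u$ is real. Thus
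\[
\hat\A=\mathcal S_\varepsilon\times_1B_1\times_2B_2\times_3B_3
\]
defines a real tensor $\A$. The matrices $B_u$ only repeat slices and insert zero slices, so Lemma \ref{lem:fourier} gives the required ranks.
\end{proof}

In particular, multi-tubal rank $(1,1,1)$ is compatible with Tucker rank $(m,m,m)$ for every $m$. A converse to \eqref{old} that does not lose a dimension must therefore use more than the fact that the entries are real.

\section{Bounds on Tucker rank based on multi-tubal rank}

In this section the entries of $\A$ lie in a field $K\subseteq\CC$. Let $L=K(\mu_{n_1},\mu_{n_2},\mu_{n_3})$ and $G=\Gal(L/K)$, a finite abelian group. Spans are taken over $L$, which changes no rank. Letting $G$ act on vectors entrywise, we have
\begin{equation}\label{conj}
\sigma\bm f(y,z)=\bm f(\sigma y,\sigma z),\qquad
\sigma\hat\A(x,y,z)=\hat\A(\sigma x,\sigma y,\sigma z)\qquad(\sigma\in G).
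\end{equation}
We use two standard facts. First, $[\Q(\mu_m):\Q]=\varphi(m)$ and
\begin{equation}\label{cyc}
\Q(\mu_m)\cap\Q(\mu_n)=\Q(\mu_{\gcd(m,n)}),
\end{equation}
see \cite{W97}. Second, if $(\theta_l)$ is a basis of a finite Galois extension and $\sigma$ runs over its Galois group, then the matrix $(\sigma\theta_l)_{\sigma,l}$ is invertible.

\subsection{The exact bound from two tubal ranks}

Regard $\mu_{n_2}\times\mu_{n_3}$ as a grid with rows $y$ and columns $z$. For a $G$-orbit $O$ in this grid and $(y,z)\in O$, put
\[
E_O=K(y)\cap K(z),\quad \alpha_O=[K(z):E_O],\quad\beta_O=[K(y):E_O],\quad\gamma_O=[E_O:K].
\]
These depend only on the orders of $y$ and $z$, hence only on $O$.

\begin{lemma}\label{lem:orbit}
Let $(y,z)\in O$, and let $G_y,G_z$ be the stabilizers of $y,z$. Put $H=\Gal(L/E_O)$, $Y=G_zy$ and $Z=G_yz$. Then $|Y|=\beta_O$ and $|Z|=\alpha_O$. The orbit $O$ is the union of the $\gamma_O$ rectangles $\sigma H(y,z)=\sigma Y\times\sigma Z$, $\sigma H\in G/H$, and no two of them meet a common row or column.
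\end{lemma}
\begin{proof}
The Galois correspondence gives $H=G_yG_z$. Thus $Y=Hy$ has $[H:G_y]=\beta_O$ elements, and likewise $Z=Hz$ has $\alpha_O$ elements. For $h\in G_y$ and $h'\in G_z$ we have $hh'(y,z)=(h'y,hz)$, so $H(y,z)=Y\times Z$. If $\sigma Hy$ meets $Hy$, then $\sigma\in H$ because $G_y\subseteq H$. The same holds for $z$.
\end{proof}

\begin{definition}\label{def:phi}
For positive integers $\rho_2,\rho_3$, let $\Phi_K=\Phi_K(n_2,n_3;\rho_2,\rho_3)$ be the maximum of $\sum_O\gamma_Oa_Ob_O$ over all integers $0\le a_O\le\alpha_O$ and $0\le b_O\le\beta_O$ such that
\begin{equation}\label{constraints}
\sum_{O\text{ meets row }y}a_O\le\rho_2\quad\text{for all }y,\qquad
\sum_{O\text{ meets column }z}b_O\le\rho_3\quad\text{for all }z.
\end{equation}
\end{definition}

\begin{theorem}\label{th:exact}
For every field $K\subseteq\CC$, every size and all $\rho_2,\rho_3\ge1$,
\[
\max\left\{R_1(\A):\A\in K^{n_1\times n_2\times n_3},\ r_2(\A)\le\rho_2,\ r_3(\A)\le\rho_3\right\}=\min\{n_1,\Phi_K\}.
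\]
\end{theorem}
\begin{proof}
\emph{Upper bound.} List the orbits as $O_1,O_2,\dots$. Let $V_t$ be the span of the values of $\bm f$ on $O_1\cup\dots\cup O_t$, with $V_0=0$. By \eqref{conj}, each $V_t$ is stable under $G$. Hence $G$ carries linear relations modulo $V_{t-1}$ to linear relations modulo $V_{t-1}$.

For a row $y$ meeting $O_t$, let $a_t$ be the dimension modulo $V_{t-1}$ of the span of $\{\bm f(y,z):(y,z)\in O_t\}$. It does not depend on $y$, since $G$ is transitive on these rows. Define $b_t$ in the same way from a column. Lemma \ref{lem:orbit} gives $a_t\le\alpha_{O_t}$ and $b_t\le\beta_{O_t}$. If $O_t$ meets row $y$, the vectors defining $a_t$ lie in $U_y\cap V_t$, so
\[
a_t\le\dim(U_y\cap V_t)-\dim(U_y\cap V_{t-1}).
\]
The right-hand sides are nonnegative for all $t$, and their sum is $\dim U_y\le\rho_2$. The same argument applies to $W_z$. Thus the numbers $a_t,b_t$ satisfy \eqref{constraints}.

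Fix $(y,z)\in O_t$ and take $Y,Z$ from Lemma \ref{lem:orbit}. Choose $J\subseteq Y$ with $|J|=b_t$ such that
\[
\bm f(y',z)\in V_{t-1}+\Span\{\bm f(y'',z):y''\in J\}\qquad\text{for all }y'\in Y.
\]
Since $G$ is abelian, every $h\in G_y$ fixes $Y$ pointwise. Applying $h$, we find that the same inclusion holds with $hz$ in place of $z$ and with the \emph{same} set $J$. Hence, modulo $V_{t-1}$, the values of $\bm f$ on $Y\times Z$ are spanned by those on $J\times Z$. These span a space of dimension at most $a_tb_t$. There are $\gamma_{O_t}$ rectangles, so
\[
\dim V_t-\dim V_{t-1}\le\gamma_{O_t}a_tb_t.
\]
Summing over $t$ gives $R_1\le\Phi_K$. Clearly $R_1\le n_1$.

\emph{Attainment.} Take optimal numbers $a_O,b_O$. For each orbit, fix a point $(y_O,z_O)\in O$ and a vector $\bm\theta_O$ whose entries form a $K$-basis of $E_O$. Define a map $\bm f_O$ from the grid to $L^{\gamma_Oa_Ob_O}$ to be zero outside $O$ and
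\[
\bm f_O(y,z)=\sigma\bm\theta_O\otimes(y^i)_{0\le i<b_O}\otimes(z^j)_{0\le j<a_O}\qquad\text{for }(y,z)=(\sigma y_O,\sigma z_O).
\]
This is well defined because $E_O\subseteq K(y_O)$, and it commutes with $G$.

The factor $\sigma\bm\theta_O$ is constant on each rectangle. So the values of $\bm f_O$ span at most $a_O$ dimensions on a row and at most $b_O$ dimensions on a column. Since $b_O\le|Y|$ and $a_O\le|Z|$, the Vandermonde determinant shows that its values on a rectangle span $\sigma\bm\theta_O\otimes L^{b_O}\otimes L^{a_O}$. The $\gamma_O$ vectors $\sigma\bm\theta_O$ are independent, so the values of $\bm f_O$ span $L^{\gamma_Oa_Ob_O}$.

Stack the maps $\bm f_O$. Their supports are disjoint, so the values of the stacked map span $L^{\Phi_K}$. Keep $\min\{n_1,\Phi_K\}$ coordinates, append zeros to reach length $n_1$, and call the result $\bm f$. It corresponds to the tensor with fibers
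\[
\A(:,j,k)=\frac1{n_2n_3}\sum_{y,z}\bm f(y,z)\,y^{-j}z^{-k}.
\]
These sums are fixed by $G$, so $\A$ has entries in $K$. By Lemma \ref{lem:fourier} and \eqref{constraints}, we have $r_2\le\rho_2$, $r_3\le\rho_3$ and $R_1=\min\{n_1,\Phi_K\}$.
\end{proof}

For rational tensors with two coprime dimensions, the theorem yields a closed formula.

\begin{corollary}\label{cor:coprime}
Let $n_2,n_3$ be coprime, let $\rho_2,\rho_3\ge1$, and write $\tau_u=\tau(n_u)$. Every rational tensor with $r_2\le\rho_2$ and $r_3\le\rho_3$ satisfies
\begin{equation}\label{coprime}
R_1\le(\min\{\tau_2,\tau_3\}-1)\rho_2\rho_3+
\begin{cases}\rho_2,&\tau_2<\tau_3,\\ 1,&\tau_2=\tau_3,\\ \rho_3,&\tau_2>\tau_3.\end{cases}
\end{equation}
Equality is attained if $n_1$ is at least the right-hand side and all prime factors of $n_2n_3$ exceed $\max\{\rho_2,\rho_3\}$. In particular, $R_1\le r_2r_3+1$ when $n_2,n_3$ are distinct primes.
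\end{corollary}
\begin{proof}
By \eqref{cyc} and Lemma \ref{lem:orbit}, there is one orbit for each pair of orders $d\mid n_2$, $e\mid n_3$, and it has $\gamma_O=1$. Thus $\Phi_\Q$ is the maximum of $\sum_{d,e}a_{de}b_{de}$ subject to
\[
a_{de}\le\varphi(e),\qquad b_{de}\le\varphi(d),\qquad\sum_ea_{de}\le\rho_2,\qquad\sum_db_{de}\le\rho_3.
\]
Each $d$ contributes at most $\rho_2\rho_3$, and $d=1$ contributes at most $\rho_2$. This proves the first case, and the third is symmetric.

Let $\tau_2=\tau_3=m$. The terms with $e\ne1$ contribute at most $(m-1)\rho_2\rho_3$. If $a_{d1}=0$ for all $d\ne1$, the terms with $e=1$ contribute at most $1$, and we are done. Otherwise $a_{d_01}=1$ for some $d_0\ne1$. Consider the pairs with $e\ne1$ and $a_{de}=\rho_2$. There is at most one for each $d$, and none for $d_0$. Since $b_{1e}\le1$, the sum of $b_{de}$ over these pairs is at most $(m-2)\rho_3+1$. Hence
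\[
\sum_{e\ne1}\sum_da_{de}b_{de}\le(\rho_2-1)(m-1)\rho_3+(m-2)\rho_3+1=(m-1)\rho_2\rho_3+1-\rho_3.
\]
The terms with $e=1$ contribute at most $\rho_3$, which proves \eqref{coprime}.

For equality, match $\min\{\tau_2,\tau_3\}$ divisors of $n_2$ one-to-one with divisors of $n_3$. Match $1$ with $1$ if $\tau_2=\tau_3$, and otherwise leave out the divisor $1$ on the larger side. Put $a_{de}=\min\{\rho_2,\varphi(e)\}$ and $b_{de}=\min\{\rho_3,\varphi(d)\}$ on matched pairs, and zero elsewhere. Every divisor $d>1$ of $n_2n_3$ has $\varphi(d)\ge\max\{\rho_2,\rho_3\}$, so this choice attains the bound. Now apply Theorem \ref{th:exact}.
\end{proof}

\subsection{Rational tensors of arbitrary size}

Define
\[
\kappa(n,m)=\sum_{d\mid n}\varphi(\gcd(d,m)).
\]

\begin{lemma}\label{lem:kappa}
If $h=\gcd(n,m)$, then $\kappa(n,m)\le h\,\tau(n/h)$.
\end{lemma}
\begin{proof}
Let $d\mid n$ and $e=\gcd(d,m)=\gcd(d,h)$. Then $d/e$ divides $(h/e)(n/h)$ and is coprime to $h/e$, so it divides $n/h$. Thus each $e\mid h$ arises at most $\tau(n/h)$ times. Finally, $\sum_{e\mid h}\varphi(e)=h$.
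\end{proof}

With two tubal ranks, the bound is governed by the greatest common divisor of two dimensions. The next theorem shows that the third tubal rank allows us to replace it by the greatest common divisor of all three.

\begin{theorem}\label{th:gcd}
Let $\A\in\Q^{n_1\times n_2\times n_3}$ and $g=\gcd(n_1,n_2,n_3)$. For every ordering $(u,v,w)$ of the modes,
\begin{align}
R_u&\le\kappa(n_w,n_v)\,r_vr_w,\label{two}\\
R_u&\le\kappa(n_w,g)\,r_1r_2r_3\le g\,\tau(n_w/g)\,r_1r_2r_3.\label{three}
\end{align}
\end{theorem}
\begin{proof}
We may assume that $\A\ne0$ and $(u,v,w)=(1,2,3)$.

Group the orbits in Definition \ref{def:phi} by the order $d$ of $z$. The group $G$ is transitive on the primitive $d$th roots of unity, so all orbits in one group meet a common column. Their numbers $b_O$ therefore sum to at most $\rho_3$. Also $a_O\le\rho_2$, and $\gamma_O\le\varphi(\gcd(d,n_2))$ by \eqref{cyc}. Hence $\Phi_\Q\le\kappa(n_3,n_2)\rho_2\rho_3$, and \eqref{two} follows from Theorem \ref{th:exact}.

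For \eqref{three}, let $H_u=\Gal(L/\Q(\mu_{n_u}))$, and let $M_z=(\hat\A(x,y,z))_{x,y}$. By \eqref{conj}, if the rows indexed by $I$ span the row space of $M_z$, then those indexed by $\sigma I$ span the row space of $M_{\sigma z}$. The same holds for columns.

Fix $z_0\in\mu_{n_3}$. Choose $I\subseteq\mu_{n_1}$ with $|I|\le r_3$ whose rows span the row space of $M_{z_0}$. As $H_1$ fixes $I$, the rows $I$ span the row space of $M_z$ for every $z\in H_1z_0$. Form the matrix
\[
B=\big(\hat\A(x,y,z)\big)_{(x,z)\in I\times\mu_{n_3},\ y\in\mu_{n_2}}.
\]
It is a stack of $|I|$ transposed mode-1 slices, so $\rank B\le r_1r_3$. Choose $J\subseteq\mu_{n_2}$ with $|J|\le r_1r_3$ whose columns span the column space of $B$.

For $z\in H_1z_0$, every row of $M_z$ lies in the row space of $B$. So each linear relation among the columns of $B$ also holds among the columns of $M_z$, and the columns $J$ span the column space of $M_z$. As $H_2$ fixes $J$, this remains true for every $z\in H_2H_1z_0$. In other words,
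\[
W_z\subseteq\sum_{y\in J}U_y\qquad\text{for all }z\in H_1H_2z_0.
\]
The space on the right has dimension at most $r_1r_2r_3$. Hence $R_1$ is at most $r_1r_2r_3$ times the number of orbits of $H_1H_2$ on $\mu_{n_3}$.

By \eqref{cyc}, the fixed field of $H_1H_2$ is $\Q(\mu_m)$ with $m=\gcd(n_1,n_2)$. For $d\mid n_3$, the number of its orbits on the primitive $d$th roots of unity is therefore
\[
[\Q(\mu_d)\cap\Q(\mu_m):\Q]=\varphi(\gcd(d,m))=\varphi(\gcd(d,g)).
\]
Summing over $d$ and applying Lemma \ref{lem:kappa} proves \eqref{three}.
\end{proof}

\begin{remark}
The proof of Theorem \ref{th:real} bounds the complex CP rank by $r_uR_u$. By \eqref{two}, a rational tensor with pairwise coprime dimensions thus has complex CP rank at most $r_1r_2r_3\min_u\tau(n_u)$.
\end{remark}

\subsection{Sharpness analysis}

We now construct examples in which all three tubal ranks are prescribed.

\begin{theorem}\label{th:sharp}
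Let $\rho_1,\rho_2,\rho_3$ be positive integers.
\begin{itemize}
\item[(1).] Every size admits an integer tensor with multi-tubal rank $(1,1,1)$ and Tucker rank $(g,g,g)$, where $g=\gcd(n_1,n_2,n_3)$.
\item[(2).] If $n_u>\rho_v\rho_w$ for all $u$, there is an integer tensor with $r_u=\rho_u$ and $R_u=\rho_v\rho_w+1$ for all $u$.
\item[(3).] For all positive integers $g,m$, there are dimensions with greatest common divisor $g$ and $\kappa(n_u,g)=g(m+1)^2$, and an integer tensor of this size, such that $r_u=\rho_u$ and $R_u=gm^2\rho_1\rho_2\rho_3$ for all $u$.
\end{itemize}
\end{theorem}
\begin{proof}
(1). Let $\A_{ijk}=1$ if $g\mid i+j+k$, and $\A_{ijk}=0$ otherwise. Then $\A_{ijk}=g^{-1}\sum_{\xi\in\mu_g}\xi^{i+j+k}$, so the support of $\hat\A$ is $\{(\xi,\xi,\xi):\xi\in\mu_g\}$. Apply Lemma \ref{lem:fourier}.

(2). Consider the polynomial
\[
q=(1-x)(1-y)(1-z)\sum_{i<\rho_1}\sum_{j<\rho_2}\sum_{k<\rho_3}x^{j+\rho_2k}\,y^{k+\rho_3i}\,z^{i+\rho_1j}.
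\]
Its degree in the $u$th variable is $\rho_v\rho_w<n_u$. The triple sum is the matrix multiplication tensor, which has Tucker rank $(\rho_2\rho_3,\rho_1\rho_3,\rho_1\rho_2)$. Multiplication by $1-x$, $1-y$ or $1-z$ is injective, so $q$ has the same Tucker rank. We can write
\[
q=(1-x)\sum_{i<\rho_1}\Big[(1-y)y^{\rho_3i}\sum_{k<\rho_3}x^{\rho_2k}y^k\Big]\Big[(1-z)z^i\sum_{j<\rho_2}x^jz^{\rho_1j}\Big].
\]
For fixed $x\ne1$, both bracketed families are linearly independent, so the slice has rank $\rho_1$. The other modes are symmetric. Now add the all-ones tensor. Its transform is supported at $(1,1,1)$, whereas $q$ vanishes whenever a variable equals $1$. Thus each $R_u$ increases by one and each $r_u$ is unchanged.

(3). By Dirichlet's theorem, choose distinct primes $p_u>g\rho_1\rho_2\rho_3$ with $p_u\equiv1\pmod{\rho_u}$. Put $n_u=g(p_vp_w)^m$. These dimensions have greatest common divisor $g$, and
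\[
\kappa(n_u,g)=(m+1)^2\sum_{e\mid g}\varphi(e)=g(m+1)^2.
\]
The extension $\Q(\mu_{p_u})/\Q$ is cyclic, so it has a subfield $E_u$ of degree $\rho_u$. Fix a $\Q$-basis $(\theta_{u,l})_{0\le l<\rho_u}$ of $E_u$.

We construct one block for each triple $(e,i,j)$ with $e\mid g$ and $1\le i,j\le m$. Taking $v<w$, put
\[
d_u=e\,p_v^ip_w^j,\qquad E=\Q(\mu_e)E_1E_2E_3,\qquad E_u'=\Q(\mu_e)E_vE_w\subseteq\Q(\mu_{d_u}).
\]
The numbers $e,p_1,p_2,p_3$ are pairwise coprime. Hence $\Gamma=\Gal(E/\Q)$ has order $\varphi(e)\rho_1\rho_2\rho_3$, and $\Gamma\cong\Gal(E_u'/\Q)\times\Gal(E_u/\Q)$. Let $\psi_u$ be the minimal polynomial over $E_u'$ of a primitive $d_u$th root of unity $\zeta$. Its degree is $\varphi(p_v^ip_w^j)/(\rho_v\rho_w)\ge\rho_u$. Therefore
\[
q_u(X)=\frac{X^{n_u}-1}{\psi_u(X)}\sum_{l<\rho_u}\theta_{u,l}X^l\in E[X]
\]
has degree less than $n_u$. Define the block as
\[
\sum_{\sigma\in\Gamma}q_1^\sigma(x)\,q_2^\sigma(y)\,q_3^\sigma(z),
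\]
where $\sigma$ acts on coefficients. It has rational coefficients. Let $\A$ be the sum of all blocks, scaled to have integer entries. It has $N=gm^2\rho_1\rho_2\rho_3$ terms.

We determine the support of $q_u^\sigma$ in $\mu_{n_u}$. Since $p_u\nmid d_u$, the numbers $\sigma\theta_{u,l}$ remain linearly independent over $\Q(\mu_{d_u})$. So $\sum_l(\sigma\theta_{u,l})X^l$ has no zero in $\mu_{d_u}$, and the support is exactly the set of roots of $\psi_u^\sigma$. These roots are the images of $\zeta$ under the automorphisms of $\Q(\zeta)$ extending $\sigma|_{E_u'}$. Different restrictions to $E_u'$ thus give disjoint supports. Different blocks also give disjoint supports, because they have different $d_u$.

Each restriction to $E_u'$ comes from exactly $\rho_u$ elements $\sigma\in\Gamma$. The corresponding polynomials $q_u^\sigma$ are linearly independent, because the matrix $(\sigma\theta_{u,l})$ is invertible. It follows that, in each mode, the $N$ factors are linearly independent. Hence the Tucker rank is $(N,N,N)$. Moreover, each nonzero mode-$u$ slice of $\hat\A$ involves exactly $\rho_u$ terms, and so has rank $\rho_u$.
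\end{proof}

\begin{remark}
By (1) and \eqref{three}, for every size, the least constant $C$ such that $R_1\le Cr_1r_2r_3$ for all rational tensors satisfies $g\le C\le g\,\tau(n_3/g)$. By (2), for three distinct sufficiently large primes, the three bounds $R_u\le r_vr_w+1$ are attained simultaneously. Part (3) with $m=1$ shows that no exponent of $r_1,r_2,r_3$ in \eqref{three} can be lowered. Letting $m\to\infty$ shows that $\kappa(n_w,g)$ cannot be multiplied by any constant less than one.
\end{remark}

\section{Improvement with zero padding}

Zero frontal slices are often appended to a tensor, so that the circular convolution in the t-product does not wrap around. In this situation a converse to \eqref{old} holds for arbitrary entries and dimensions.

\begin{theorem}\label{th:pad}
Let $\A\ne0$ be a real or complex tensor with $s$ zero frontal slices. Suppose that these slices are cyclically consecutive, or that $n_3$ is prime. Then
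\begin{equation}\label{pad}
R_1+s\left\lceil\frac{R_1}{r_2}\right\rceil\le n_3r_3,\qquad\text{and hence}\qquad R_1\le\frac{n_3}{s+r_2}\,r_2r_3.
\end{equation}
For all $r_2,r_3\ge1$ and $s\ge0$, and every multiple $n_3$ of $s+r_2$, equality is attained by an integer tensor with suitable $n_1,n_2$.
\end{theorem}
\begin{proof}
Let $\mathcal P$ be the space of functions $\sum_{k<n_3}c_kz^k$ on $\mu_{n_3}$ whose coefficients vanish at the $s$ given indices. A nonzero member of $\mathcal P$ is nonzero at $s+1$ or more points. In the consecutive case, this holds because it is a power of $z$ times a polynomial of degree less than $n_3-s$; this is the BCH bound \cite{MS77}. In the prime case, it follows from Tao's inequality \cite{T05}: for prime $n$ and $0\ne\bm c\in\CC^n$, the supports of $\bm c$ and $F_n\bm c$ have total size at least $n+1$. Consequently, a subspace of $\mathcal P$ of dimension $a\ge1$ has joint support of size at least $s+a$, since some nonzero member vanishes at any $a-1$ prescribed points of this support.

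List $\mu_{n_2}$ as $y_1,y_2,\dots$. Put $V_t=U_{y_1}+\dots+U_{y_t}$ and $a_t=\dim V_t/V_{t-1}$, with $V_0=0$. Then $\sum_ta_t=R_1$ and $a_t\le r_2$, so at least $\lceil R_1/r_2\rceil$ of the $a_t$ are positive. We count the pairs $(t,z)$ with $\bm f(y_t,z)\notin V_{t-1}$.

If $a_t>0$, the coordinates of $z\mapsto\bm f(y_t,z)$ in a basis of $V_t/V_{t-1}$ are $a_t$ independent members of $\mathcal P$. So this $t$ occurs in at least $s+a_t$ pairs. For fixed $z$, the vectors being counted are linearly independent and lie in $W_z$, so there are at most $r_3$ of them. Comparing the two counts gives \eqref{pad}.

For equality, let $m=s+r_2$, $n_3=hm$, $n_2=hr_3$ and $n_1=n_2r_2$. Define an integer tensor by
\[
\bm f(y,z)=\Big(\sum_{l<h}z^{ml}y^{-r_3l}\Big)\,(y^i)_{0\le i<n_2}\otimes(z^j)_{0\le j<r_2},
\]
with exponents of $y$ reduced modulo $n_2$. The degree in $z$ is $n_3-s-1$, so the last $s$ frontal slices vanish. The scalar factor is $h$ if $z^m=y^{r_3}$, and zero otherwise. This equation has $m\ge r_2$ solutions for each $y$ and $r_3$ solutions for each $z$. Hence $\dim U_y=r_2$ and $\dim W_z=r_3$. The spaces $U_y$ are independent, so $R_1=hr_2r_3$, which gives equality in \eqref{pad}.
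\end{proof}

\begin{remark}
The case $s=0$ is \eqref{trivial}. Padding to twice the length gives $R_1<2r_2r_3$, with the ranks taken after padding. If $s\ge n_3r_3/(r_3+1)$, then \eqref{pad} forces $\lceil R_1/r_2\rceil\le r_3$, so $R_1\le r_2r_3$. Padding changes neither $R_1$ nor $Q_u$, and $r_u\le Q_u$ over $\CC$. Thus Theorem \ref{th:pad} contains the complex case of the inequality $R_1\le Q_2Q_3$ of \cite{BCLSZ25}.
\end{remark}

\section{Application to the tensor completion problem}

Given a tensor $\mathcal M$ observed on an index set $\Omega$, the model of \cite{YZH20} minimizes the multi-tubal rank of $\mathcal C$ subject to $\mathcal C=\mathcal M$ on $\Omega$. The results above show that its value depends strongly on the field, even for binary data.

\begin{theorem}
Let $n_1,n_2,n_3$ be distinct odd primes, and let $n$ be the smallest of them.
\begin{itemize}
\item[(1).] Any real data on a set $\Omega$ with $|\Omega|\le n$ have a real completion with $r_1,r_2,r_3\le1$.
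\item[(2).] There are data in $\{0,1\}$ with $|\Omega|\le n$ such that every rational completion has $r_2r_3\ge\lfloor\sqrt n\rfloor-1$.
\end{itemize}
\end{theorem}
\begin{proof}
(1). Let $\omega_u$ generate $\mu_{n_u}$. The numbers $\xi_{ijk}=\omega_1^i\omega_2^j\omega_3^k$ are distinct, because the dimensions are pairwise coprime. Seek a completion of the form
\[
\mathcal C_{ijk}=\sum_{|t|\le(n-1)/2}c_t\,\xi_{ijk}^t.
\]
Up to scaling of rows, the constraints form a Vandermonde system with $|\Omega|\le n$ distinct nodes and $n$ unknowns. So a complex solution exists, and its real part is a completion of the same form. The transform of this completion is supported on the points $(\omega_1^t,\omega_2^t,\omega_3^t)$, $|t|\le(n-1)/2$. Each slice contains at most one of them.

(2). Let $m=\lfloor\sqrt n\rfloor$, and prescribe an $m\times m$ identity matrix inside the first frontal slice. Every completion has $R_1\ge m$. A rational one also has $R_1\le r_2r_3+1$ by Corollary \ref{cor:coprime}.
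\end{proof}

Taking all $c_t=1$ in this proof gives a real tensor with multi-tubal rank $(1,1,1)$ and Tucker rank $(n,n,n)$. This is the example mentioned in Section 1.

\section{Conclusion}

We replaced the one-sided relationship \eqref{old} by a complete description of the possible pairs of multi-tubal rank and Tucker rank. We then found the exact maximum of $R_1$ under bounds on $r_2,r_3$, for every size and every subfield of $\CC$. For rational tensors, the best constant in $R_u\le Cr_1r_2r_3$ is the greatest common divisor of the dimensions, up to a divisor factor. Zero padding gives a sharp converse for arbitrary entries.

These results concern exact ranks. Since rational tensors are dense, the bounds for rational tensors do not extend to approximate ranks. We have not determined whether the condition $n_u\ge2N_u-2$ for real tensors in Theorem \ref{th:real} can be weakened to $n_u\ge N_u$, nor the exact maximum of $R_1$ for every size when all three tubal ranks are bounded.

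\begin{thebibliography}{99}
\bibitem{BCLSZ25} J. Bri\"et, M. Christandl, I. Leigh, A. Shpilka and J. Zuiddam, Discreteness of asymptotic tensor ranks, \emph{Discrete Analysis} 2025:15; arXiv:2306.01718.

\bibitem{CK11} E. Carlini and J. Kleppe, Ranks derived from multilinear maps, \emph{J. Pure Appl. Algebra} 215 (2011), 1999--2004.

\bibitem{K26} T. Karam, High-rank subtensors of high-rank tensors, \emph{Advances in Combinatorics} 2026:10; arXiv:2207.08030.

\bibitem{KBHH13} M. E. Kilmer, K. Braman, N. Hao and R. C. Hoover, Third-order tensors as operators on matrices: a theoretical and computational framework with applications in imaging, \emph{SIAM J. Matrix Anal. Appl.} 34 (2013), 148--172.

\bibitem{KHAN20} M. Kilmer, L. Horesh, H. Avron and E. Newman, Tensor-tensor products for optimal representation and compression, arXiv:2001.00046.

\bibitem{KM11} M. E. Kilmer and C. D. Martin, Factorization strategies for third-order tensors, \emph{Linear Algebra Appl.} 435 (2011), 641--658.

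\bibitem{KB09} T. G. Kolda and B. W. Bader, Tensor decompositions and applications, \emph{SIAM Review} 51 (2009), 455--500.

\bibitem{MS77} F. J. MacWilliams and N. J. A. Sloane, \emph{The Theory of Error-Correcting Codes}, North-Holland, 1977.

\bibitem{T05} T. Tao, An uncertainty principle for cyclic groups of prime order, \emph{Math. Res. Lett.} 12 (2005), 121--127.

\bibitem{W20} A. Wang, C. Li, Z. Jin and Q. Zhao, Robust tensor decomposition via orientation invariant tubal nuclear norms, \emph{Proc. AAAI Conference on Artificial Intelligence}, 2020.

\bibitem{W97} L. C. Washington, \emph{Introduction to Cyclotomic Fields}, 2nd ed., Springer, 1997.

\bibitem{YZ22} Q. Yu and X. Zhang, Tensor factorization based method for low rank matrix completion and its application on tensor completion, arXiv:2201.09197.

\bibitem{YZH20} Q. Yu, X. Zhang and Z.-H. Huang, Multi-tubal rank of third order tensor and related low rank tensor completion problem, arXiv:2012.05065.

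\bibitem{Z18} Y.-B. Zheng, T.-Z. Huang, X.-L. Zhao, T.-X. Jiang, T.-Y. Ji and T.-H. Ma, Tensor $N$-tubal rank and its convex relaxation for low-rank tensor recovery, arXiv:1812.00688.
\end{thebibliography}

\end{document}
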